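# UNIFORMLY POWERFUL GOODNESS OF FIT TESTS WHEN THE CELLS ARE NOT FIXED IN ADVANCE

Claude

*Autonomous unpublished manuscript*

A simple hypothesis $P_0$, having a Lebesgue density on $\mathbb R^d$ with $d$ fixed, is tested on the basis of $n$ independent observations. The alternatives are the distributions at variation distance at least $\delta$ from $P_0$ on *some* partition with at most $k_n$ cells from a given class. We ask when tests with uniformly exponentially small errors exist for every $\delta>0$. For a single equiprobable partition, Barron (1989) found the necessary and sufficient condition $k_n=O(n)$. We prove that the condition is unchanged for the class of all axis-parallel trees in any dimension, and for the class of all convex partitions of the plane. For oblique trees and max-affine partitions in dimension $d\ge3$ it becomes $k_n=o(n)$. Against mixtures of $k_n$ normal laws in dimension $d\ge2$, it is $k_n=o(n/\log\log n)$ for diagonal covariances and $k_n=o(n/\log n)$ for general ones. As a byproduct, data-driven histograms on the above partitions are consistent whenever the cells shrink and $k_n=o(n)$.

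*Key words and phrases.* Goodness of fit, exponential bounds, data-dependent partitions, decision trees, Macbeath regions, normal mixtures.

**1. Introduction.** Let $X_1,\dots,X_n$ be independent with law $P$ on $\mathbb R^d$. Throughout, $d$ is fixed and the null hypothesis $P_0$ has a Lebesgue density $p_0$. Tests are *uniformly exponentially consistent* (UEC) against sets $H_n$ if, for some $r>0$ and all large $n$, the error probability is at most $e^{-rn}$ under $P_0$ and under every $P\in H_n$.

Barron (1989) looked for distances, as close as possible to total variation, whose balls have complements that can be tested in this sense. Such distances govern the convergence of Bayes and minimum complexity estimates. He studied
$$d_\pi(P,P_0)=\sum_{A\in\pi}|P(A)-P_0(A)|$$
for a partition $\pi=\pi_n$ chosen beforehand, and proved that UEC tests exist at every radius exactly when $\pi_n$ has effectively $O(n)$ cells. This goes beyond the method of Hoeffding and Wolfowitz (1958), because with that many cells the empirical measure $\hat P_n$ does not converge.

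A fixed partition cannot see a departure that lies inside its cells. For this reason multivariate partitions are usually fitted to the data, by growing a tree or by clustering. The corresponding distance is a supremum over a class $\Pi(k)$ of partitions with at most $k$ cells, and the alternatives are
$$H_n(\delta)=\Big\{P:\ \sup_{\pi\in\Pi(k_n)}d_\pi(P,P_0)\ge\delta\Big\}.\tag{1.1}$$
On the line the supremum is harmless, since one grid of $O(k)$ quantiles nearly refines every partition into $k$ intervals. In the plane no grid of that size nearly refines both thin horizontal and thin vertical strips. The usual remedy is a Vapnik–Chervonenkis bound, which asks for $k_n\log n=o(n)$.

We determine the exact price of choosing the cells. UEC tests exist for every $\delta>0$ if and only if the condition in the last column holds.

| Alternatives defined by | Dimension | Condition |
|---|---|---|
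| all axis-parallel trees | $d\ge1$ | $k_n=O(n)$ |
| all convex partitions | $d=2$ | $k_n=O(n)$ |
| all oblique trees, or all max-affine partitions | $d\ge3$ | $k_n=o(n)$ |
| normal mixtures, diagonal covariances | $d\ge2$ | $k_n=o(n/\log\log n)$ |
| normal mixtures, general covariances | $d\ge2$ | $k_n=o(n/\log n)$ |

In the first two rows the choice is free: one test does for the whole class what Barron's test does for one partition. In the third row this fails, and at $k_n\asymp n$ there is not even a uniformly consistent test for small $\delta$. In the last two rows the alternatives are mixtures of $k_n$ components at $L^1$ distance at least $\delta$ from $p_0$. They show that logarithms appear when the components may overlap.

Section 3 shows that an oblique tree can be described, up to a small volume, with a bounded number of bits per cell. This settles $k_n=o(n)$, but a union bound over all descriptions is too costly when $k_n\asymp n$. In Section 4 we therefore describe only the coarse structure of the partition and cut its blocks more finely. This succeeds if the description length times the number of resulting cells is a small multiple of $n^2$. For convex cells in the plane the product is at first of order exactly $n^2$, and the needed gain comes from the differentiability of Lipschitz functions. Section 5 shows that in three dimensions no such gain is possible. Mixtures are treated in Section 6 and estimation in Section 7.

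For a fixed finite alphabet, testing with small error probabilities is now well understood [Huang and Meyn (2013), Diakonikolas, Gouleakis, Peebles and Price (2018), Gupta and Price (2022) and the preprint *Tilt and Hide* (2026)]. We use the second of these as a building block. Unknown partitions of the line were treated by Diakonikolas, Kane and Nikishkin (2015). The closest multivariate work is that of Diakonikolas, Kane and Peebles (2019), who test histograms on $k$ boxes at a fixed error level with $\sqrt k$ times a power of $\log k$ observations. We borrow their device of sorting dyadic boxes by shape. Ashtiani et al. (2020) determine the sample size for learning normal mixtures up to logarithmic factors.

Consistency of data-driven partitions was studied by Breiman, Friedman, Olshen and Stone (1984) and by Lugosi and Nobel (1996) [see also Devroye, Györfi and Lugosi (1996), Chapter 21]. Their counting arguments are distribution free and, for oblique trees, require $k_n\log n=o(n)$. For $d\ge4$ no such argument can remove the logarithm, since intersections of $k$ half-spaces already have VC dimension of order $k\log k$ [Csikós, Mustafa and Kupavskii (2019)]. We remove it by using the existence of a density.

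We do not settle the case of arbitrary convex partitions when $d\ge3$. There $k_n=o(n)$ is shown to be necessary, but we do not know whether it is sufficient. No attempt is made to optimize exponents or to compute the tests efficiently.

**2. Preliminaries.** An *oblique tree* is a partition obtained from $\mathbb R^d$ by repeatedly dividing one existing cell with a hyperplane. It is *axis-parallel* if every hyperplane is perpendicular to a coordinate axis. Given affine functions $\ell_1,\dots,\ell_k$, the *max-affine partition* assigns $x$ to the first index that maximizes $\ell_i(x)$. Voronoi partitions are examples. A *convex partition* is any finite partition into convex Borel sets.

Write $|A|$ for volume and $\Delta(A)=P_0(A)-P(A)$. Randomized tests are allowed; rounding the critical function at $1/2$ at most doubles the errors. We quote the following result.

FACT [Diakonikolas, Gouleakis, Peebles and Price (2018)]. *There is an absolute constant $C_0$ with the following property. Any given law on $m$ points can be tested against all laws with $\max_A\Delta(A)\ge t$, with both errors at most $\alpha\le1/3$, provided that*
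$$n\ge C_0t^{-2}\big(\sqrt{m\log(1/\alpha)}+\log(1/\alpha)\big).$$

Given $0<\delta\le2$, choose a cube $Q$ with $P_0(Q^c)\le\delta/24$. Our classes are invariant under translation and dilation, so we take $Q=(0,1)^d$. Choose $\varepsilon_0>0$ so that $|B|\le\varepsilon_0$ implies $P_0(B)\le\delta/24$.

DEFINITION. A *packing* is a finite collection of disjoint Borel subsets of $Q$. Several packings together *$\varepsilon$-refine* a partition $\pi$ if we can select from their members disjoint sets, each contained in a cell of $\pi$, that cover $Q$ except for volume $\varepsilon$.

LEMMA 1. *There is an absolute constant $c_0>0$ for which the following holds. Fix $S$, $J$ and $C$. Suppose that for all large $n$ there are $J$ lists of packings, the $j$th consisting of at most $e^{L_j}$ packings with at most $m_j$ members each, where*
$$n\le m_j\le Cn,\qquad m_jL_j\le c_0(\delta/S)^4n^2.\tag{2.1}$$
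*If every $\pi\in\Pi(k_n)$ is $\varepsilon_0$-refined by $S$ packings from the lists, then a UEC test against $H_n(\delta)$ exists.*

PROOF. Complete each packing to a partition by adding one cell. For a packing in list $j$, use the test of the Fact with $t=\delta/(4S)$ and
$$\log(1/\alpha_j)=2c_0(\delta/S)^4n^2/m_j.$$
This is permitted when $c_0$ is small and $n$ is large. Reject if any of these tests rejects. The type I error is at most $\sum_je^{L_j}\alpha_j\le\sum_j\alpha_j^{1/2}$, which is exponentially small.

If $P\in H_n(\delta)$, some union $U$ of cells of some $\pi\in\Pi(k_n)$ has $\Delta(U)\ge\delta/3$. Let $U'$ be the union of the selected sets that lie in $U$. Then
$$\Delta(U')\ge\Delta(U)-P_0(U\setminus U')\ge\delta/4.$$
Thus one of the $S$ packings has a union of members with $\Delta\ge t$, and the type II error is at most $\max_j\alpha_j$. □

Only approximation from inside is used, so the alternatives may be singular. In the geometric arguments below we may therefore replace convex sets by their interiors and ignore null sets.

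**3. Oblique trees and max-affine partitions—the $o(n)$ case.** Specifying one thin convex cell of volume $1/k$ takes order $\log k$ bits. The next lemma shows that specifying all the cells together is much cheaper.

LEMMA 2. *For every $\varepsilon>0$ there is $C=C(d,\varepsilon)$ such that, for each $k$, some list of at most $e^{Ck}$ packings by open convex sets has the following property. For every oblique tree or max-affine partition with at most $k$ cells, one packing in the list has its members in distinct cells and covers $Q$ except for volume $\varepsilon$.*

PROOF. It suffices to take $\varepsilon$ small and leave uncovered a volume $C(d)\varepsilon$. We embed the cells in a connected subset, of size $O(k)$, of a graph of bounded degree.

*The graph.* A *body* is a bounded nonempty open convex set. The formula
$$\rho(K,K')=|K\triangle K'|/|K\cup K'|$$
defines an affine invariant metric on bodies. For $c>0$, the balls $\{K':\rho(K,K')\le1-c\}$ are totally bounded, uniformly in $K$. To see this, use John's theorem to place $K$ between concentric balls of radii $1$ and $d$. Then $K\cap K'$ contains a ball of fixed radius and $|K'|$ is bounded. Hence $K'$ lies in a fixed bounded set, and Blaschke's selection theorem applies.

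Let $c=\min\{8^{-d}/2,\ d^{-d},\ (2\varepsilon)^d\}$, and call $K,K'$ *adjacent* if $\rho(K,K')\le1-c$. Fix a positive $\gamma<\frac14\min\{c,(\varepsilon/d)^d\}$ and a maximal $\gamma$-separated set of bodies. Assign to each $K$ an element $\hat K$ of this set within distance $\gamma$. Join two elements if their distance is at most $1-c/2$. The resulting graph has degrees bounded by some $D=D(d,\varepsilon)$, and adjacent bodies have equal or joined representatives.

*Chains.* Fix the partition and intersect its cells with $Q$. For almost every $x\in Q$, lying in the cell $A$ say, we construct a nested family $\mathcal M(x)$ of bodies symmetric about $x$, with two properties.

(a) It decreases from $Q\cap(2x-Q)$ to $A\cap(2x-A)$, and its volumes take all intermediate values.

(b) If $M\in\mathcal M(x)$, then for at least half of the points $y\in x+\frac12(M-x)$, by volume, some $M'\in\mathcal M(y)$ satisfies
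$$\tfrac12(M-x)\subset M'-y\subset4(M-x).$$

For a tree, consider each node $K$ on the path of $x$, intersected with $Q$. Let $K\cap\{\ell>0\}$ be its child containing $x$. Slide the cut into place by setting $K_s=K\cap\{\ell>-s\}$ for $0\le s\le\infty$. Put all the Macbeath regions $K_s\cap(2x-K_s)$ in $\mathcal M(x)$. Property (a) is clear.

For (b), let $M=K_s\cap(2x-K_s)$ and $y=x+z_0$ with $z_0\in\frac12(M-x)$. By symmetry at least half of these points have $\ell(y)>0$. For them $M'=K_s\cap(2y-K_s)$ belongs to $\mathcal M(y)$. The first inclusion follows from the convexity of $M$. For the second, use
$$x\pm\tfrac23z=\tfrac23(y\pm z)+\tfrac13(x-2z_0).\tag{3.1}$$
It shows that $y\pm z\in K_s$ implies $x\pm\frac23z\in K_s$.

For a max-affine partition, let $\varphi=\max_i\ell_i$. For $0\le h\le\infty$, let $M_h(x)$ be the interior of
$$\{x+z:\ x\pm z\in Q,\ \ \varphi(x+z)+\varphi(x-z)-2\varphi(x)\le h\}.$$
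Convexity gives $M_{\lambda h}(x)-x\subset\lambda(M_h(x)-x)$ for $\lambda\ge1$. Together with monotone convergence at $h=0$, this proves (a).

For (b), subtract an affine function so that $\varphi\ge0=\varphi(x)$. Then $\varphi\le h$ on $M=M_h(x)$, and $\varphi(y)\le h/2$. Take $M'=M_{2h}(y)$. The first inclusion is immediate. If $y+z\in M'$, then $\varphi(y+z)+\varphi(y-z)\le3h$. By (3.1),
$$\varphi(x+\tfrac23z)+\varphi(x-\tfrac23z)\le 8h/3.$$
Scaling by $3/8$ gives the second inclusion.

*Counting.* Consider the vertices $\hat M$ for which $M$ belongs to some chain and $u\le|M|\le2u$. By (b), each is served by a set of points $y$ of volume at least $2^{-d-1}u$. For each such $y$, the body $M$ is adjacent to some $M'\in\mathcal M(y)$ with $2^{-d}u\le|M'|\le2\cdot4^du$.

For fixed $y$, all members of $\mathcal M(y)$ in that range of volumes are nested, and hence mutually adjacent. So $y$ serves at most $(D+1)^2$ vertices. Integrating over $y\in Q$ shows that there are at most $2^{d+1}(D+1)^2/u$ such vertices. Summing over dyadic $u$, we find that
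$$\text{the chain members of volume at least }v\text{ have }O(1/v)\text{ representatives.}\tag{3.2}$$

Discard the cells of volume less than $\varepsilon/k$. Also discard those whose John ellipsoid has its center within $\varepsilon$ of a face of $Q$; such cells lie within $(d+1)\varepsilon$ of that face. The discarded volume is $O(\varepsilon)$.

For a remaining cell $A$, take the chain at its John center. The smallest member has volume at least $d^{-d}|A|$ and is adjacent to $A$. The largest is adjacent to $Q$. By (a) and (3.2), all the vertices $\hat A$ lie in a connected set containing $\hat Q$ and having at most $N=O(k)$ vertices. Such a set is traced by a walk of length $2N$ from $\hat Q$. Therefore the collection $\{\hat A\}$ has at most $(D+1)^{2N}2^N$ possible values.

Finally, shrink $\hat A$ by the factor $1-\varepsilon$ about its John center. The result lies in $A$. Otherwise a half-space missing $A$ would contain half of a translate, inside $\hat A$, of the John ellipsoid of $\hat A$ scaled by $\varepsilon$. This would give $|\hat A\setminus A|\ge\frac12(\varepsilon/d)^d|\hat A|$, contrary to the choice of $\gamma$. The shrunken bodies form the required packing. □

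THEOREM 1. *For oblique trees and for max-affine partitions, in any dimension, $k_n=o(n)$ implies that UEC tests against $H_n(\delta)$ exist for every $\delta>0$.*

PROOF. Apply Lemmas 1 and 2 with $S=J=1$, $m_1=n$ and $L_1=Ck_n$. □

REMARK 1. The regions used in the proof are those of Macbeath (1952). Their stability under a change of center is a standard tool in cap covering [Bárány and Larman (1988)]. The sets $M_h(x)$ are a symmetric version of the sections of a convex function [Caffarelli and Gutiérrez (1996)].

**4. Boxes and planar cells—the $O(n)$ case.** In both theorems of this section, necessity follows from Theorem 2 of Barron (1989). Applied to $k_n$ equiprobable parallel slabs, it says that UEC tests fail to exist for some $\delta$ when $k_n/n$ is unbounded. For sufficiency we may enlarge the class and suppose that $n\le k_n=k\le bn$.

THEOREM 2. *For axis-parallel trees in any dimension, UEC tests against $H_n(\delta)$ exist for every $\delta>0$ if and only if $k_n=O(n)$.*

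PROOF. Put $\varepsilon=\varepsilon_0/(2d+1)$, and let $T$ be the least integer with $2^{-T}<(\varepsilon/2)^d\varepsilon/k$. Given a tree $\pi$, we grow a dyadic tree of depth $T$ from $Q$. If the current box $B$ lies in a cell of $\pi$, halve it in the first coordinate. Otherwise take the deepest node of $\pi$ that contains $B$. Its cut passes through $B$ and is perpendicular to some axis $i$. Halve $B$ in coordinate $i$.

Let $A$ be a cell, intersected with $Q$, with sides $a_1,\dots,a_d$ and volume at least $\varepsilon/k$. Let $x\in A$ be at distance at least $\varepsilon a_i$ from both faces in each direction $i$. These conditions exclude a volume of at most $\varepsilon_0$.

Suppose that the box containing $x$ is not yet inside $A$ and is halved in coordinate $i$. It contains $x$ and meets a cut that has $A$ on one side, so its $i$th side is at least $\varepsilon a_i$. Hence, until the box enters $A$, its sides stay at least $\varepsilon a_i/2$ and its volume stays at least $(\varepsilon/2)^d|A|$. At depth $T$ it must therefore lie in $A$.

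Now fix an integer $j$. Record only the first $T-j$ levels of the dyadic tree, together with nonnegative integers $j_1,\dots,j_d$ that sum to $j$. Form a packing by dividing every box at depth $T-j$ into a $2^{j_1}\times\dots\times2^{j_d}$ grid. Every leaf of the full dyadic tree belongs to one of at most $S=(j+1)^d$ such packings. The list of all these packings has
$$m=2^T,\qquad L\le2^{T-j}\log d+\log S.$$
Thus $mL\le C2^{-j}n^2+O(n)$, with $C$ independent of $j$. Since $2^{-j}S^4\to0$, condition (2.1) holds for a large fixed $j$. □

For arbitrary convex cells there is no exponential margin of this kind, and a finer argument is needed.

LEMMA 3. *Let $d=2$ and $\varepsilon,\gamma>0$. There are $J$ and $C$ such that, for all large $k$, there are $J$ lists of packings, with parameters $m_j,L_j$ as in Lemma 1, that satisfy*
$$k\le m_j\le Ck,\qquad m_jL_j\le\gamma k^2,$$
*and such that every convex partition with at most $k$ cells is $\varepsilon$-refined by three packings from the lists.*

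PROOF. It suffices to take $\varepsilon$ small and lose an area $O(\varepsilon)$ with an absolute constant. We shall choose, in this order, a small $\eta$, a small $\beta$ and a large $M\ge4$. We take $1/(\varepsilon\eta)$ and $1/\beta$ to be integers. Put $N=\lceil4k/(\varepsilon M)\rceil$, so that $MN\le5k/\varepsilon$ for large $k$.

*Step 1: Pieces.* Let $A$ be a cell intersected with $Q$, and let its horizontal projection have length $l$. The length of its vertical sections is concave, so it never exceeds $2|A|/l$. Cut $A$ by the vertical lines of a dyadic grid with mesh in $(\varepsilon l/2,\varepsilon l]$, and discard the two incomplete ends. The loss is at most $4\varepsilon|A|$. We obtain in all at most $2k/\varepsilon$ disjoint convex *pieces*, each projecting onto a dyadic interval.

*Step 2: Blocks.* We build an oblique tree whose nodes are trapezoids with vertical sides over dyadic intervals, starting from $Q$. Every piece will lie in a single node of the current partition.

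Suppose that a node $T$ over the interval $I$ has area greater than $a=13/N$. The pieces in $T$ that project onto all of $I$ are ordered vertically. Choose in the closure of each a chord spanning $I$, and add the bottom and top of $T$ to this ordered family. Cut $T$ along the last chord that has at most half of the area of $T$ below it, and also along the next chord. Then cut the middle trapezoid by the vertical line through the midpoint of $I$.

There are at most four children, each of area at most $\frac34|T|$. The chords split at most two pieces. The vertical line splits at most two more, since only two fragments in the middle trapezoid can span $I$. All fragments still project onto dyadic intervals.

Nodes with area in $((4/3)^ia,(4/3)^{i+1}a]$ are disjoint. Hence at most $4/a$ nodes are divided. The final tree has at most $N$ leaves, each of area at most $a$, and there are at most $2k/\varepsilon+16/a\le MN$ pieces.

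By Lemma 2, at the loss of area $\varepsilon$ we may replace the leaves by convex subsets, called *blocks*, that form one of at most $e^{C_\varepsilon N}$ packings. Intersect the pieces with the blocks. For each possible block, fix by John's theorem an affine map into the unit square whose image has area bounded below by an absolute constant.

We now have $N$ unit squares, some perhaps empty, containing at most $MN$ pieces in all. A total loss of $O(\varepsilon N)$ in these squares is a loss of $O(\varepsilon)$ in $Q$. The sets constructed below are mapped back to $Q$, and those not contained in their block are dropped.

*Step 3: Short pieces.* Consider the pieces both of whose projections are shorter than $\eta$. Their perimeters are at most $4\eta$. Divide each square into a grid of mesh $1/\lceil\eta M/\varepsilon\rceil$. Every point of a piece that is at distance more than $\sqrt2\,\varepsilon/(\eta M)$ from its boundary lies in a grid square inside the piece. The total loss is at most $6\varepsilon N$. For large $M$ this list has
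$$m=4N\eta^2M^2/\varepsilon^2,\qquad L=C_\varepsilon N.$$
So $mL\le C'_\varepsilon\eta^2k^2$, with a constant that does not depend on $\eta$ or $M$. Fix $\eta$ so that this is at most $\gamma k^2$.

*Step 4: Long pieces.* Consider the pieces whose horizontal projection has length at least $\eta$. The remaining pieces are treated in the same way with the coordinates exchanged, and supply the third packing.

Divide each square into vertical strips of width $\sigma=\varepsilon\eta$. In every strip that a piece $A$ spans, replace it by the inscribed trapezoid determined by its two end sections. Discard the rest of $A$. The loss is at most $\sigma$ times the total variation of the section length, hence at most $4\varepsilon|A|$.

Rescale each of the $N/\sigma$ strips to $[-1,1]\times[0,1]$. On average a strip contains at most $2M$ upper and lower edges of trapezoids, and we may lose an average area $O(\varepsilon)$ per strip.

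Write these edges, together with the top and bottom of the strip, as $y=u+g(u)x$. They do not cross, so $|g(u)-g(u')|\le|u-u'|$. Linear interpolation extends $g$ to a 1-Lipschitz function on $[0,1]$ that vanishes at both ends. Each trapezoid is swept out by the lines $y=u+g(u)x$ as $u$ ranges over an interval. Discard the region $|x|>1-\varepsilon$. On the rest, $u\mapsto u+g(u)x$ is an increasing bijection of $[0,1]$ with slopes in $[\varepsilon,2]$.

Let $g_j$ be the linear interpolant of $g$ on the grid of mesh $2^{-j}$. The derivatives $g_j'$ form a martingale, so the numbers $e_j=\|g'_{j+1}-g'_j\|_2$ satisfy $\sum e_j^2\le1$. Also $\|g_{j+1}-g_j\|_1\le2^{-j}e_j$. By Young's convolution inequality,
$$\sum_{j\ge0}\big(2^j\|g-g_j\|_1\big)^2\le4.\tag{4.1}$$
Average this over the strips. For some $j<4/\beta^2$, with $h=2^{-j}$, the average of $\|g-g_j\|_1$ is at most $\beta h$. We make one list for each such $j$.

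Round the values of $g_j$ at the grid points down to multiples of $\beta h$, and call the new interpolant $\tilde g$. It is again 1-Lipschitz, and it has at most $(3/\beta)^{1/h}$ possible forms. The average of $\|g-\tilde g\|_1$ is at most $2\beta h$.

Tile $[-1+\varepsilon,1-\varepsilon]\times[0,1]$ by rectangles with sides at most
$$\xi=\varepsilon^4/(M\beta h),\qquad w=\varepsilon^2/M,$$
where $M$ is large enough that $\xi\le1$. The members of the packing are their images under $(x,u)\mapsto(x,u+\tilde g(u)x)$.

To bound the loss, take a point with coordinates $(x,u)$ such that $|g(u)-\tilde g(u)|\le\beta h/\varepsilon$. By Markov's inequality, the other points have average area $O(\varepsilon)$. The point lies on the line $y=v+g(v)x$ for some $v$ with $|v-u|\le\beta h/\varepsilon^2$. Hence $|g(v)-\tilde g(u)|\le2\beta h/\varepsilon^2$. The member of the packing that contains the point therefore stays within vertical distance
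$$2w+2\xi\beta h/\varepsilon^2=4\varepsilon^2/M$$
of that line. On this member the parameter $v$ changes by at most $4\varepsilon/M$. So if the point lies in a trapezoid, the whole member does too, unless $v$ is within $4\varepsilon/M$ of the parameter of an edge. With $2M$ edges per strip, this excludes an average area $O(\varepsilon)$.

The list for $j$ has
$$m=\frac{6NM^2\beta h}{\sigma\varepsilon^6},\qquad L=C_\varepsilon N+\frac{N}{\sigma h}\log\frac3\beta.$$
In the product the scale $h$ cancels:
$$mL\le C(\varepsilon,\eta)\,k^2\,\beta\log(3/\beta).$$
Fix $\beta$ so that this is at most $\gamma k^2$. Finally, fix $M$ large enough for the requirements above and for $m\ge k$ in each of the finitely many lists. All the values of $m$ are then $O(k)$. □

THEOREM 3. *For convex partitions of the plane, UEC tests against $H_n(\delta)$ exist for every $\delta>0$ if and only if $k_n=O(n)$. The same holds for oblique trees and for max-affine partitions of the plane.*

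PROOF. Use Lemma 3 with $\varepsilon=\varepsilon_0$ and $\gamma=c_0(\delta/3)^4/b^2$, and then Lemma 1 with $S=3$. The two smaller classes consist of convex partitions and contain the slabs needed for necessity. □

REMARK 2. Step 2 adapts the trapezoid method of Preparata (1981). Inequality (4.1) is an elementary case of quantitative differentiation [Dorronsoro (1985)]. The Lipschitz bound alone would give $mL\le Ck^2$ with a large constant, which does not suffice for (2.1).

**5. Converse: The third dimension.** In three dimensions the slope of a thin plate has two components. This leaves enough room to hide a perturbation from every test. We use the second moment method [see Ingster and Suslina (2003)] with a hierarchical prior.

THEOREM 4. *Let $d\ge3$, and let $\Pi(k)$ consist of oblique trees or of max-affine partitions. If $\limsup k_n/n>0$, there is a $\delta>0$ such that, for infinitely many $n$, every test against $H_n(\delta)$ has maximal error probability at least $1/4$. Consequently, UEC tests exist for every $\delta>0$ if and only if $k_n=o(n)$.*

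PROOF. First let $P_0$ be uniform on $Q$. Only three coordinates $(u,v,z)$ are used. Restrict attention to a subsequence on which $k_n/n$ is bounded below. Let $L$ be the largest integer with $3\cdot8^L+1\le\min(k_n,n)$, and put $H=48\cdot8^L$. Then $n/H$ is bounded.

*The plates.* Take a tree in which every internal node has eight children. Its leaves, at level 1, are the strings $i=(i_1,\dots,i_L)\in\{0,\dots,7\}^L$. The ancestor of $i$ at level $j$ is $(i_j,\dots,i_L)$, and the root is at level $L+1$. Give each node except the root an independent uniform label in $\{0,1,2\}^2$. Write $\xi_j(i)$ for the label of the ancestor of $i$ at level $j$, and define
$$\tau_i=\sum_{j=1}^L4^j\xi_j(i),\qquad z_i=\sum_{j=1}^Li_jH_j,\qquad H_j=7\sum_{l<j}H_l+6\cdot4^j.$$
Note that $\sum_{l\le j}H_l=6(8^j-4^j)$. If $j$ is the highest position at which $i$ and $i'$ differ, then
$$|z_i-z_{i'}|\ge6\cdot4^j,\qquad|\tau_i-\tau_{i'}|_\infty\le\tfrac83\,4^j\le\tfrac12|z_i-z_{i'}|.\tag{5.1}$$
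It follows that, over $(u,v)\in(0,1)^2$, the plates
$$0\le Hz-z_i-\tau_i\cdot(u,v)<1$$
have disjoint closures and lie in $0\le z\le1$.

Let $\psi=1_{[0,1/2)}-1_{[1/2,1)}$. Fix a smooth function $0\le\chi\le1$, not identically zero, with compact support in $(0,1)^2$. Put
$$\theta=\chi(u,v)\sum_i\psi\big(Hz-z_i-\tau_i\cdot(u,v)\big)\quad\text{on }Q.$$
Then $|\theta|\le1$, $\int\theta=0$ and $\int\theta^-=\frac1{96}\int\chi$.

The bottom, middle and top hyperplanes of the plates do not cross in $Q$. They are the zero sets of affine functions that can be ordered so that $\ell_1>\ell_2>\cdots$ on $Q$. The layers between them are cut out by an oblique tree, and also by the maximum of the partial sums $\sum_{j\le i}\ell_j$, $i\ge0$. Either partition has at most $k_n$ cells, and $\theta$ has one sign on each layer. So for fixed $0<t<1$, all the densities $1+t\theta$ lie in $H_n(\delta)$ for a fixed $\delta>0$.

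*Overlap of two draws.* Let $\theta'$, with slopes $\tau'_i$, be an independent copy. Then
$$H\int\theta\theta'=\sum_{i,i'}\iint\chi^2(u,v)\,R\big(z_i-z_{i'}+(\tau_i-\tau'_{i'})\cdot(u,v)\big)\,du\,dv,$$
where $R$ is the autocorrelation of $\psi$. Since $\int\psi=0$, we have $R=\Psi''$ for a bounded function $\Psi$ supported in $[-1,1]$.

Put $D=|\tau_i-\tau'_{i'}|_\infty$. Two integrations by parts in the steeper direction bound the $(i,i')$ term by $C(1+D)^{-3}$ in absolute value. The term vanishes unless $|z_i-z_{i'}|\le1+2D$. In that case (5.1) gives
$$D_i:=|\tau_i-\tau'_i|_\infty\le2D+1.$$
So each term is at most $C(1+D_i+|z_i-z_{i'}|)^{-3}$. The $z_{i'}$ are distinct integers, and summing over $i'$ yields
$$H\Big|\int\theta\theta'\Big|\le C\sum_i(1+D_i)^{-2}.\tag{5.2}$$

Call a node *matched* if the two draws have equal labels at it and at all its ancestors; the root is matched. Let $Z$ be the number of matched nodes. A matched leaf contributes 1 to the sum in (5.2). Every other leaf descends from an unmatched child of a matched node. If this child is at level $j$, it has $8^{j-1}$ leaves, and each of them has
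$$D_i\ge4^j-2\sum_{l<j}4^l\ge4^j/3.$$
Together they contribute at most $9\cdot8^{j-1}/16^j\le1$. Thus the sum in (5.2) is at most $8Z$.

Now $Z$ is dominated by the total progeny of a branching process with binomial $(8,1/9)$ offspring. The process is subcritical and its offspring number is bounded, so its total progeny has an exponential moment.

Let $\bar P$ be the mixture of the $n$-fold products of the densities $1+t\theta$. For a small fixed $t$,
$$\int\Big(\frac{d\bar P}{dP_0^n}\Big)^2dP_0^n=E\Big(1+t^2\int\theta\theta'\Big)^n\le E\exp\big(Ct^2(n/H)Z\big)\le2.$$
Hence $|\bar P(A)-P_0^n(A)|\le1/2$ for every event $A$, and the two errors of any test sum to at least $1/2$.

*A general density.* By the Lebesgue density theorem, after a translation and dilation there are a $\kappa\in(0,1)$ and a set $G\subset Q$ such that $p_0\ge\kappa$ on $G$ and $|Q\setminus G|\le\frac1{400}\int\chi$. Put $p_1=(p_0-\kappa1_G)/(1-\kappa|G|)$.

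Keep an observation $x$ with probability $\kappa1_G(x)$, and otherwise replace it by a draw from $p_1$. This sends the uniform density to $p_0$, and it sends $1+t\theta$ to
$$p_0+t\kappa\Big(\theta1_G-p_1\int_G\theta\Big).$$
Such processing cannot make testing easier. On the union of the cells that contain the upper halves of the plates, the new alternative has
$$\Delta\ge t\kappa\Big(\int\theta^--2|Q\setminus G|\Big),$$
which is a positive constant. This proves the first assertion, and Theorem 1 supplies the rest. □

**6. Overlapping components.** A histogram is a mixture whose components have disjoint supports. Disjointness forces neighboring thin cells to have related shapes, and this is what Lemma 2 exploits. The components of a normal mixture can choose their shapes independently.

THEOREM 5. *Let $d\ge2$. Take as alternatives the mixtures $p$ of at most $k_n$ nondegenerate normal densities with $\|p-p_0\|_1\ge\delta$. UEC tests exist for every $\delta>0$ if and only if $k_n\log n=o(n)$. If the covariances are required to be diagonal, they exist if and only if $k_n\log\log n=o(n)$.*

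PROOF. *Sufficiency.* Write $k=k_n$ and fix a small $\varepsilon$. Choose $R$ so that the ellipsoid of Mahalanobis radius $R$ carries probability $1-\varepsilon$. For a suitable $B$, a component gives $Q$ mass at most $\varepsilon$ unless its parameters satisfy $|\mu|\le B$ and $\Sigma\le BI$.

Let $\eta>0$. Among these bounded parameters, consider those with $\det\Sigma\ge(\eta/k)^2$. They have a net in which each is matched, to any fixed relative accuracy, in covariance and in standardized mean. A polynomial grid gives a net of size $O(k^C)$. In the diagonal case, geometric grids for the variances and $O(k)$ means for each covariance give size $O(k\log^d(2k))$.

Given a mixture $p$, omit the components with parameters outside the bounds. For a component with $\det\Sigma<(\eta/k)^2$, move $\Sigma$ linearly toward $BI$ until equality holds, and take the ellipsoid of radius $2R$ of the nearby net point. It carries probability at least $1-\varepsilon$ under that component. The union $W$ of these ellipsoids has volume $O(R^d\eta)$, so $P_0(W)\le\varepsilon$ when $\eta$ is small.

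Replace the other components by net points, and round their weights down to multiples of $\varepsilon/k$. The resulting function $\tilde p$ satisfies $\int_{Q\setminus W}|p-\tilde p|=O(\varepsilon)$. Therefore the set $U=\{x\in Q\setminus W:p_0>\tilde p\}$ has $\Delta(U)\ge\delta/4$.

This set is determined by two multisets of at most $k/\varepsilon$ net points. So there are $\exp O(k\log n)$ possibilities in general, and $\exp O(k\log\log n)$ in the diagonal case. Under the stated conditions this is $e^{o(n)}$. Reject if $P_0(U)-\hat P_n(U)\ge\delta/8$ for one of them. By Hoeffding's inequality this test is UEC.

*Necessity.* Put $N=\lfloor n^{1/(2d)}\rfloor$ in the general case and $N=\lfloor\sqrt{\log n}\rfloor$ in the diagonal case. If the condition fails, there is a $b>0$ such that $k_n\ge2k$ along a subsequence, where $k=\lceil n/(b\log N)\rceil$. Put $s=n/k$ and $\zeta=1/(2b)$. Then $s\to\infty$ and $e^{s\zeta}\le\sqrt N$.

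Define $\sigma$ by $(4\pi\sigma^2)^{-d/2}=\zeta k$, and let $\Sigma_a=\sigma^2(D_a\oplus I_{d-2})$ for $a=1,\dots,N$. In the general case, $D_a$ is $\operatorname{diag}(N^2,N^{-2})$ rotated through the angle $\pi a/(2N)$. In the diagonal case, $D_a=\operatorname{diag}((2s^2)^{2a},(2s^2)^{-2a})$. In both cases $\max_a\|\Sigma_a\|\to0$, and for large $n$,
$$\det\big((D_a+D_{a'})/2\big)^{1/2}\ge s^2\qquad(a\ne a').$$
Hence two normal densities $\phi,\phi'$ with these covariances satisfy $\int\phi\phi'\le\zeta k$, and $\int\phi\phi'\le\zeta k/s^2$ if their covariances differ.

After a dilation, write $p_0=\kappa1_G+(1-\kappa)p_1$, where $0<\kappa<1$, $G$ is bounded, $|G|=1$ and $p_1$ is a density. Let $f=k^{-1}\sum_{j\le k}\phi_j$. Here the $\phi_j$ are independent, with means uniform on $G$ and, independently, covariances uniform on $\{\Sigma_a\}$.

The variable $f(x)$ is a sum of $k$ independent terms bounded by $2^{d/2}\zeta$. Its mean and variance converge in measure on $G$ to $1$ and $\zeta$. The inequality $E|Y|\ge(EY^2)^{3/2}/(EY^4)^{1/2}$, applied to $Y=f(x)-Ef(x)$, shows that $E\|f-1_G\|_1$ is bounded below. By the bounded differences inequality, $\|f-1_G\|_1\ge c$ with probability tending to one, for a constant $c>0$. Also $\int_Gf\to1$ in probability.

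Fix a component $\phi'$ and put $V=k^{-1}\int\phi_1\phi'$. Given the covariance of $\phi_1$, we have $EV\le1/k$. Using $e^{sV}-1\le sVe^{sV}$, we obtain
$$Ee^{sV}\le1+\frac sk\Big(e^{\zeta/s}+\frac{e^{s\zeta}}N\Big)=1+\frac sk(1+o(1)).$$
So $\Lambda(f)=E_{\phi'}\exp(s\int f\phi')$ satisfies $E\Lambda(f)\le e^{s(1+o(1))}$.

Condition the law of $f$ on the event that $\Lambda(f)\le2E\Lambda(f)$ and $\|f-1_G\|_1\ge c$. This event has probability at least $1/3$ for large $n$. Let $q(x_1,\dots,x_n)=E\prod_if(x_i)$ under the conditioned law. From $y^n\le e^{n(y-1)}$ and Jensen's inequality,
$$\int q^2\le3e^{-n}\big(2e^{s(1+o(1))}\big)^k=e^{o(n)},\qquad\int_{G^n}q\ge e^{-o(n)}.\tag{6.1}$$

Suppose that a test has errors at most $e^{-rn}$ at radius $\delta=\kappa c/2$. Choose a fixed finite mixture $g$ of spherical normals with $\|g-p_1\|_1\le\varepsilon\le\delta$. For large $n$ in the subsequence, every density $\kappa f+(1-\kappa)g$ is an alternative.

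Given $x\in G^n$, replace each coordinate, independently with probability $1-\kappa$, by a draw from the subprobability density $\min(g,p_1)$. With the missing probability the draw fails. Let $\alpha(x)$ be the probability that no draw fails and the test rejects, and let $\beta(x)$ be the probability that no draw fails and it accepts. Then $\alpha+\beta\ge(1-\varepsilon)^n$, while
$$\int_{G^n}\alpha\le e^{-rn},\qquad\int_{G^n}\beta q\le e^{-rn}.$$
By (6.1) and the Cauchy–Schwarz inequality,
$$(1-\varepsilon)^ne^{-o(n)}\le\int_{G^n}(\alpha+\beta)q\le e^{-rn/2+o(n)}+e^{-rn}.$$
This is impossible when $\varepsilon$ is small compared with $r$. □

**7. An extension to estimation.** Suppose now that $(X_i,Y_i)$ are independent copies of $(X,Y)$, where $X$ has density $p_0$ and $0\le Y\le1$. Put
$$\nu(A)=E\,Y1_A(X),\qquad\hat\nu_n(A)=n^{-1}\sum_iY_i1_A(X_i).$$

THEOREM 6. *Let $\Pi(k)$ consist of oblique trees or of max-affine partitions in any dimension, or of convex partitions of the plane. If $k_n=o(n)$, then*
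$$\sup_{\pi\in\Pi(k_n)}\sum_{A\in\pi}|\hat\nu_n(A)-\nu(A)|\to0\quad\text{almost surely.}$$
*When $Y\equiv1$, the condition $k_n=o(n)$ is also necessary.*

PROOF. Fix $\delta>0$. By Lemma 2 or Lemma 3 there is a list of $e^{O(k_n)}$ sets such that every union $U$ of cells contains a listed set $U'$ with $P_0(U\setminus U')\le\delta$. Hence
$$(\nu-\hat\nu_n)(U)\le(\nu-\hat\nu_n)(U')+\delta.$$
By Hoeffding's inequality and the Borel–Cantelli lemma, the right side is eventually at most $2\delta$ for all listed sets. Now use
$$\sum_{A\in\pi}|\hat\nu_n(A)-\nu(A)|=2\max_U(\nu-\hat\nu_n)(U)+(\hat\nu_n-\nu)(\mathbb R^d).$$
For necessity, take $\min(k_n,n)$ equiprobable slabs. Unless $k_n=o(n)$, the expected proportion of empty slabs does not tend to zero. □

COROLLARY. *Let $\pi_n\in\Pi(k_n)$ be chosen from the data by any measurable rule, with $\Pi$ as in Theorem 6 and $k_n=o(n)$. Suppose that for every $\gamma>0$ the total $P_0$-probability of the cells of diameter greater than $\gamma$ tends to zero almost surely. Then the histogram on $\pi_n$ converges to $p_0$ in $L^1$, and the cellwise average of the $Y_i$ converges to $E(Y\mid X=\cdot)$ in $L^1(P_0)$, both almost surely.*

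PROOF. Set the histogram to zero on cells of zero or infinite volume, and the average to zero on empty cells. Compare each estimate with its population version on the same partition. The $L^1$ distances are at most $d_{\pi_n}(\hat P_n,P_0)$ and
$$d_{\pi_n}(\hat P_n,P_0)+\sum_{A\in\pi_n}|\hat\nu_n(A)-\nu(A)|,$$
respectively. Both tend to zero by Theorem 6.

The population versions converge by the usual argument. Averaging over cells is an $L^1$ contraction, continuous functions of compact support are dense, and the large cells have vanishing probability. □

Theorems 2, 3 and 6 show that, for boxes and for convex cells in the plane, UEC testing remains possible at $k_n\asymp n$, where the empirical measure no longer converges. Theorem 4 shows that for oblique trees and max-affine partitions in three or more dimensions the two thresholds coincide.
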